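\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=24mm]{geometry}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\1}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\epsilon}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\title{The Le Cam Deficiency of the Maximum Likelihood Estimator:\\
\large Exact leading coefficients in smooth continuous models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
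\maketitle

\begin{abstract}
Replacing an iid sample by its maximum likelihood estimator is known to cost $O(n^{-1/2})$ in Le Cam deficiency, and $O(n^{-k/2})$ if the log-likelihood derivatives up to order $k$ are kept as well. We find the exact leading coefficient for every fixed $k$ and every fixed dimension. The model is smooth, with the usual moment and consistency conditions. The parameter ranges over a compact set that is the closure of its interior. The observations have a continuous part on which the retained derivatives are affinely independent. The coefficient is the value of a Gaussian program, and it is positive unless the derivatives of order $k+1$ are affine functions of the lower ones. For the estimator alone we evaluate the program in every dimension. For a scalar parameter the coefficient is $\max_\theta\gamma(\theta)/(2\pi\sqrt e)$, where $\gamma$ is Efron's curvature. No statistic that is asymptotically independent of the fluctuation of the observed information has a smaller coefficient. A class of smooth efficient estimators, which Fisher information ranks differently, all have this same coefficient. Every pair of hypotheses has loss $o(n^{-k/2})$, uniformly over pairs, so the leading term is entirely a cost of simultaneous reconstruction.
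\end{abstract}

\section{Introduction}\label{sec:intro}
\paragraph{The question.}
A statistician reports the maximum likelihood estimator $\hth$ and discards the sample. How much has been lost? Fisher, Rao and Efron \cite{Fisher,Rao,Efron} answered in units of Fisher information. In a smooth one-parameter curved exponential family, $\hth$ wastes the information in $\gamma^2$ observations, where $\gamma$ is the statistical curvature, and other efficient estimators generally waste more. Le Cam's deficiency \cite{LeCam} asks the operational question: by how much can the optimal risk increase in a decision problem with losses in $[0,1]$? For this quantity the classical theory gives upper bounds. The loss is $O(n^{-1/2})$, and it drops to $O(n^{-k/2})$ when the derivatives of the log-likelihood at $\hth$ up to order $k$ are also reported \cite{Michel,Matsuda}; Section~\ref{sec:lit} describes these results and those of Skovgaard. Shvets \cite{Shvets}, who takes these bounds as his precedent, obtained exact coefficients for finitely many hypotheses and a discrete statistic in shuffle models. We obtain them for the classical problem.

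\paragraph{Why pairs do not suffice.}
In the examples solved in \cite{Shvets}, the coefficient of a family is less than twice that of its worst pair. For the maximum likelihood estimator in a curved model, pairs do not even give the right order. A test between two hypotheses profits from the discarded data only when $\hth$ is very close to its threshold. A worst decision problem must leave the holder of $\hth$ undecided between several actions at essentially \emph{every} value of $\hth$. The natural reconstruction, which samples the data conditionally on $\hth$ with $\hth$ plugged in for the parameter, is not optimal either. The optimal reconstruction occasionally changes the value of the estimator.

\paragraph{Results.}
All results assume conditions (R1)--(R3) of Section~\ref{sec:model}. The last of these excludes purely discrete data. Theorem~\ref{thm:main} identifies the limit of $n^{k/2}$ times the deficiency, for every $k\ge1$ and every dimension, as the maximum over the parameter of the program \eqref{eq:program}. Theorem~\ref{thm:mle} solves the program for $k=1$. For a scalar parameter it gives
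\[
 \sqrt n\,\Delta_n(\hth)\longrightarrow\frac{\max_\theta\gamma(\theta)}{2\pi\sqrt e}.
\]
Proposition~\ref{prop:higher} shows that the rate $n^{-k/2}$ is exact if and only if the next derivative is not an affine function of the earlier ones at some parameter value. Proposition~\ref{prop:lower} extends the lower bound to all statistics that cannot predict the first discarded derivative. Proposition~\ref{prop:efficient} shows that smooth efficient estimators share the coefficient of $\hth$, and Proposition~\ref{prop:pairs} treats pairs.

\paragraph{Conventions.}
$\TV(P,Q)=\sup_F|P(F)-Q(F)|$, $\eps=n^{-1/2}$, $\varphi$ is the standard normal density in any dimension, and $\D$ is the unit ball of $\R^d$. We write $\mathcal H_j$ for the homogeneous polynomials of degree $j$ on $\R^d$, with a Euclidean norm, and $\mathcal P_k$ for all polynomials of degree at most $k$. A quantity is \emph{negligible} if it is $O(n^{-r})$ for every $r$, uniformly over the hypothesis set. Positive constants $c,C$ may change from line to line.

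\section{Deficiency of a statistic}\label{sec:def}
Let $(P_\theta)_{\theta\in\Theta}$ be the laws of a sample of size $n$, and $P^S_\theta$ the laws of a statistic $S$. The deficiency of $S$ is
\[
 \Delta_n(S)=\inf_K\sup_{\theta\in\Theta}\TV(KP^S_\theta,P_\theta),
\]
where $K$ ranges over Markov kernels into the sample space. We use two facts. First, for any prior and any gain function with values in $[0,1]$, the best expected gain from the sample exceeds the best expected gain from $S$ by at most $\Delta_n(S)$. Indeed, any rule can be applied to the reconstructed sample. Second, for two hypotheses the deficiency equals the largest increase, over priors, in the Bayes error probability of testing \cite{Torgersen}.

\section{The smooth model and its scores}\label{sec:model}
\subsection{Model}
Let $\Omega\subseteq\R^d$ be open, and let $\Theta\subset\Omega$ be a non-empty compact set equal to the closure of its interior. For $\theta\in\Omega$ let $p_\theta>0$ be a density with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space. Put $\ell(\theta,x)=\log p_\theta(x)$ and $L_n(\theta)=\sum_{i\le n}\ell(\theta,X_i)$ for an iid sample. Fix $k\ge1$ and assume the following.
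\begin{enumerate}[label=(R\arabic*)]
\item $\ell$ is $C^\infty$ in $\theta$, and the Fisher information $I_\theta$ is positive definite. For every compact $F\subset\Omega$, every multi-index $\alpha\ne0$ and every $r$,
\[
 \int\Bigl(1+\sup_{\theta\in F}|\partial_\theta^\alpha\ell|\Bigr)^r\sup_{\theta\in F}p_\theta\,d\mu<\infty .
\]
\item $\hth$ is an $\Omega$-valued estimator such that $P_\theta\{|\hth-\theta|>\rho\text{ or }\nabla L_n(\hth)\ne0\}$ is negligible for each $\rho>0$.
\item Some measurable part $O$ of the observation space is a connected open subset of a Euclidean space, $\mu$ is Lebesgue measure on $O$, and $\ell$ is $C^\infty$ on $\Omega\times O$. For each $\theta\in\Theta$, the functions $1$ and $\partial_\theta^\alpha\ell(\theta,\cdot)$, $1\le|\alpha|\le k$, are linearly independent on $O$.
\end{enumerate}
By the usual consistency argument, (R2) holds for the maximiser of $L_n$ over a compact neighbourhood of $\Theta$ if $\Omega$ is connected and the model is identifiable. If $k=1$ and $O$ is the whole space, the independence in (R3) only repeats that $I_\theta$ is positive definite. Some continuity of the data is needed, since in a curved multinomial family $\hth$ can be sufficient \cite{Efron}.

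The retained statistic is $T_k$, where
\[
 T_1=\hth,\qquad T_j=\bigl(\hth,\nabla^2L_n(\hth),\dots,\nabla^jL_n(\hth)\bigr).
\]
Let $\ell_j(\theta,x)\in\mathcal H_j$ be the term of degree $j$ in the Taylor series of $u\mapsto\ell(\theta+u,x)$. For $\theta\in\Theta$ let $A=(A_2,\dots,A_{k+1})$ be centred Gaussian, with the covariance of the residual of $(\ell_2,\dots,\ell_{k+1})(\theta,X_1)$ after affine regression on the score. By (R3), $(A_2,\dots,A_k)$ is non-degenerate. The \emph{discarded score} is the Gaussian polynomial
\[
 B=b_\theta(A):=A_{k+1}-\E[A_{k+1}\mid A_2,\dots,A_k]\in\mathcal H_{k+1}.
\]
It is independent of $(A_2,\dots,A_k)$, and $B=A_2$ when $k=1$. The covariance of $A$ and the linear map $b_\theta$ are continuous on $\Theta$. Let $U\sim N(0,I_\theta^{-1})$ be independent of $A$, with density $\varphi_\theta$.

\subsection{Expansion about the maximum}
Put $e_j(\theta)=\E_\theta\ell_j(\theta,X_1)$, so that $e_2(\theta)(u)=-\frac12u^{\mathsf T}I_\theta u$, and
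\[
 Z_j(\theta)=\eps\sum_i\{\ell_j(\theta,X_i)-e_j(\theta)\},\qquad \hat A_j=Z_j(\hth),\qquad
 \hat A=(\hat A_2,\dots,\hat A_{k+1}).
\]
Then $T_j$ is equivalent to $(\hth,\hat A_2,\dots,\hat A_j)$. When the true parameter is $\theta$ we write $\hat U=\sqrt n(\theta-\hth)$.

Choose compact sets $\Theta\subset\Theta'\subset\Theta''\subset\Omega$, each in the interior of the next. Let $H(x)$ be the supremum over $\Theta''$ of the absolute derivatives of $\ell(\cdot,x)$ of orders $1,\dots,k+3$. With $\eta=1/(8k+24)$ define
\[
 G=\Bigl\{\hth\in\Theta',\ \nabla L_n(\hth)=0,\ \tfrac1n\textstyle\sum_iH(X_i)\le1+\sup_\Theta\E_\theta H,\ |\hat A_j|\le n^\eta\ (2\le j\le k+2)\Bigr\},
\]
\[
 d\nu=\1_G\,e^{L_n(\hth)}\,d\mu^{\otimes n},\qquad \Lambda_\theta=e^{L_n(\theta)-L_n(\hth)} .
\]
The measure $\nu$ is finite by (R1) and does not depend on $\theta$, and $dP_\theta=\Lambda_\theta\,d\nu$ on $G$. Let $\nu_j(dx'\mid x)$ be its conditional law given $T_j=T_j(x)$, and $\nu_jf$ the corresponding conditional expectation.

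\begin{lemma}[Local expansion]\label{lem:local}
\begin{enumerate}[label=\textup{(\alph*)}]
\item $P_\theta(G^c\cup\{|\hat U|>n^\eta\})$ is negligible. Every moment of $\1_G(|\hat U|+|\hat A|)$ is bounded uniformly in $n$ and $\theta\in\Theta$.
\item If $\theta_n\to\theta$ in $\Theta$, then $(\hat U,\hat A)\Rightarrow(U,A)$ under $P_{\theta_n}$.
\item Uniformly on $G\cap\{|\hat U|\le n^\eta\}$,
\begin{equation}\label{eq:taylor}
 \log\Lambda_\theta=\sum_{j=2}^{k+2}\eps^{j-2}e_j(\hth)(\hat U)+\sum_{j=2}^{k+1}\eps^{j-1}\hat A_j(\hat U)+O(\eps^{k+1}n^{1/8}).
\end{equation}
If two samples $x,x'$ in this set have the same $T_{j-1}$, where $2\le j\le k+1$, then uniformly
\begin{equation}\label{eq:ratio}
 \Lambda_\theta(x')/\Lambda_\theta(x)=1+\eps^{j-1}\bigl\{(\hat A_j(x')-\hat A_j(x))(\hat U)+o(1)\bigr\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Rosenthal's inequality, $Z_j(\theta)$ and $\eps\sum_i(H(X_i)-\E_\theta H)$ have bounded moments. So outside an event of negligible probability the bound on $\sum H$ holds, $-\nabla^2L_n\ge cn$ on a fixed small ball about $\theta$, and $\hth$ is a critical point in that ball. There $|\hat U|\le C|Z_1(\theta)|$, and the mean value theorem gives $|\hat A_j|\le|Z_j(\theta)|+C|\hat U|$ for $j\le k+2$. On the rest of $G$ these variables are $O(\sqrt n)$. Both claims follow.

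(b) Put $C_j=\Cov_\theta(\ell_j,\nabla\ell)$. Since $\partial_\theta e_j=\E_\theta\partial_\theta\ell_j+C_j$, we have $\eps\,\partial_\theta Z_j\to-C_j$ in probability, uniformly on shrinking neighbourhoods of $\theta$. Hence $Z_j(\hth)=Z_j(\theta_n)+C_j\hat U+o_P(1)$. For $j=1$ the left side vanishes and $C_1=I_\theta$. Thus, up to $o_P(1)$, $\hat U=-I_\theta^{-1}Z_1(\theta_n)$ and $\hat A_j=Z_j(\theta_n)-C_jI_\theta^{-1}Z_1(\theta_n)$. Apply Lyapunov's central limit theorem.

(c) Formula \eqref{eq:taylor} is Taylor's formula at $\hth$, with $n^{(k+3)\eta}=n^{1/8}$. Subtracting it at $x$ from its value at $x'$ leaves $\eps^{j-1}(\hat A_j(x')-\hat A_j(x))(\hat U)+O(\eps^jn^{1/8})$. The square of this quantity is $O(\eps^{2j-2}n^{1/4})=o(\eps^{j-1})$, so exponentiation gives \eqref{eq:ratio}.
\end{proof}

\subsection{A conditional limit theorem}
Weak convergence leaves open the possibility that the fine digits of $T_k$ encode the discarded score. Condition (R3) rules this out.

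\begin{lemma}[Conditional convergence]\label{lem:cond}
Let $\theta_n\to\theta$ in $\Theta$ and $1\le j\le k$. Under $P_{\theta_n}$, the bounded Lipschitz distance between the conditional law of $\hat A$ given $T_j$ and the law of $A$ given $A_i=\hat A_i$, $2\le i\le j$, tends to zero in probability. The same holds for the law of $\hat A$ under $\nu_j(\cdot\mid X)$. Moreover $\1_G\,\nu_k\bigl(b_\theta(\hat A)\bigr)\to0$ in $L^2(P_{\theta_n})$.
\end{lemma}
\begin{proof}
Put $Y_n=(\hat U,\hat A_2,\dots,\hat A_k)$ and $Y=(U,A_2,\dots,A_k)$. We first show that, for bounded Lipschitz $F$,
\begin{equation}\label{eq:mixed}
 \sup_{|\psi|\le1}\bigl|\E\,\psi(Y_n)F(\hat A)-\E\,\psi(Y)F(A)\bigr|\to0,
\end{equation}
where $\psi$ ranges over measurable functions.

Let $(\sigma_a)$ be the coordinates of $(\ell_1,\dots,\ell_k)(\theta,\cdot)$. By (R3) no non-trivial combination of them has zero $x$-gradient throughout $O$. So there is a smooth $\chi\ge0$ with compact support in $O$ for which the matrix $\Gamma=(\E_\theta[\chi\,\nabla_x\sigma_a\cdot\nabla_x\sigma_b])_{a,b}$ is invertible. Let $\Gamma_j$ be its block of rows belonging to $\ell_j$. For $|\tau|\le1$ move every observation by
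\[
 x\longmapsto x+\eps\,\chi(x)\sum_a\tau_a\nabla_x\sigma_a(x),
\]
leaving points outside $O$ fixed. For large $n$ this is a diffeomorphism of $O$, and it multiplies the density of one observation by $1+O(\eps|\tau|)$ uniformly. The $\chi^2$-divergence between the two sample laws is therefore $O(|\tau|^2)$, and their total variation distance is $O(|\tau|)$.

The move changes each derivative of $L_n/n$ by $O(\eps)$ near $\theta$. Hence, with probability tending to one, all the moved log-likelihoods have negative definite Hessian on a fixed ball about $\theta$. Each has one critical point in the ball, which is smooth in $\tau$ and tends to $\theta$ uniformly in $\tau$. By (R2) we may take this point as the definition of $\hth$ in \eqref{eq:mixed}. Write $Y_n(\tau)$ and $\hat A(\tau)$ for the statistics of the moved sample. The chain rule and the law of large numbers give, uniformly in $|\tau|\le1$,
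\[
 \partial_\tau\{Z_j(\hth)\}=\Gamma_j+o_P(1)+(C_j+o_P(1))\,\partial_\tau\hat U\qquad(j\le k),
\]
and a similar formula for $j=k+1$. The left side is zero for $j=1$. Thus $\partial_\tau\hat U\to-I_\theta^{-1}\Gamma_1$ and $\partial_\tau\hat A_j\to\Gamma_j-C_jI_\theta^{-1}\Gamma_1$. So $\partial_\tau Y_n$ converges uniformly, in probability, to an invertible matrix $\Gamma'$, and $\partial_\tau\hat A$ converges to a constant matrix.

Now let $\tau$ be uniform on the ball of radius $r\le1$, independently of the data. By the change of variables formula, the law of $Y_n(\tau)-Y_n(0)$ given the data converges in total variation, in probability, to that of $\Gamma'\tau$. Put $\psi_r(y)=\E\,\psi(y+\Gamma'\tau)$. Then, uniformly in $\psi$,
\[
 \E\,\psi(Y_n)F(\hat A)=\E\,\psi(Y_n(\tau))F(\hat A(\tau))+O(r)=\E\,\psi_r(Y_n)F(\hat A)+O(r)+o(1).
\]
For fixed $r$ the functions $\psi_r$ are uniformly bounded and uniformly Lipschitz. By Lemma~\ref{lem:local}(b) the last expectation converges to $\E\,\psi_r(Y)F(A)$, uniformly in $\psi$. This limit is $\E\,\psi(Y)F(A)+O(r)$, because $Y$ is a non-degenerate Gaussian vector and $\E[F(A)\mid Y=y]$ is bounded and Lipschitz. Letting $r\downarrow0$ proves \eqref{eq:mixed}.

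Let $F_j(a)=\E[F(A)\mid A_i=a_i,\ 2\le i\le j]$. Apply \eqref{eq:mixed} to $F-F_j$, with $\psi$ the sign of $\E[(F-F_j)(\hat A)\mid T_j]$. The Gaussian term vanishes, so this conditional expectation tends to zero in $L^1$. Tightness and the Arzel\`a--Ascoli theorem give the first assertion.

The same argument applies under $P_{\theta_n}(\cdot\mid G)$. By \eqref{eq:ratio}, the conditional laws of that measure given $T_j$ have density $1+o(1)$ with respect to $\nu_j$, uniformly on $\{|\hat U|\le n^\eta\}$. This gives the second assertion. The third follows from the second by truncating $b_\theta$ and using Lemma~\ref{lem:local}(a).
\end{proof}

\section{The tangent program}\label{sec:program}
\subsection{The program}
Fix $\theta\in\Theta$ and write $\langle g,q\rangle=\E\,g(U)q(U)$. Call a measurable $g:\R^d\to[0,1]$ \emph{peaked} if
\[
 \E\,g(U+h)\le\E\,g(U)\qquad\text{for all }h\in\R^d .
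\]
Thus no translate of the gain function $g$ is better than $g$ under the Gaussian posterior. A peaked $g$ is orthogonal to linear forms, since the gradient in $h$ vanishes at zero. For a linear functional $m$ on $\mathcal P_k$, let $\Pi(m)$ be the set of peaked $g$ with $\langle g,q\rangle=m(q)$ for all $q\in\mathcal P_k$. Define
\begin{equation}\label{eq:program}
 \V_k(\theta)=\sup_{m:\,\Pi(m)\ne\emptyset}\ \E\sup_{g\in\Pi(m)}\langle g,B\rangle .
\end{equation}
The members of $\Pi(m)$ represent actions between which $T_k$ cannot decide, and the holder of the sample chooses among them after seeing $B$.

A linear change of parameter reduces \eqref{eq:program} to the case $I_\theta=\mathrm{Id}$. The inner supremum is then Lipschitz in $B$, uniformly in $m$. Hence $\V_k$ is finite and continuous on $\Theta$.

\begin{theorem}[Exact coefficient at every order]\label{thm:main}
Under \textup{(R1)--(R3)},
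\[
 \lim_{n\to\infty}n^{k/2}\Delta_n(T_k)=\max_{\theta\in\Theta}\V_k(\theta).
\]
\end{theorem}

\subsection{Proof of the lower bound}
\begin{lemma}[Strictly peaked gains]\label{lem:strict}
Let $I_\theta=\mathrm{Id}$ and $\delta>0$. There are $m$, $c>0$ and compactly supported $g_1,\dots,g_N\in\Pi(m)$ such that $c\le g_i\le1-c$ on $\D$,
\begin{equation}\label{eq:strict}
 \E\,g_i(U)-\E\,g_i(U+h)\ge c\min(|h|^2,1)\qquad(h\in\R^d),
\end{equation}
and $\E\max_i\langle g_i,B\rangle\ge\V_k(\theta)-\delta$.
\end{lemma}
\begin{proof}
Take a nearly optimal $m$. By separability and monotone convergence, finitely many members of $\Pi(m)$ nearly attain its value. The function $\frac12\1_\D$ satisfies \eqref{eq:strict}. Mixing each member with it, with one small weight, gives \eqref{eq:strict} and the bounds on $\D$, and keeps the moments common to all members.

Next replace $g_i$ by $g_i\1_{\{|u|\le R_0\}}+q_i\1_\D$, where $q_i\in\mathcal P_k$ restores the moments of degree at most $k$. This $q_i$ exists because the Gram matrix of $\mathcal P_k$ on $\D$ is invertible, and $q_i\to0$ as $R_0\to\infty$. The resulting change in $h\mapsto\E g_i(U+h)$ vanishes at zero together with its gradient. It tends to zero in $C^2(\D)$, and it is everywhere at most $\sup_\D|q_i|$. So for large $R_0$ all the properties persist with a smaller $c$.
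\end{proof}

Let $\theta_0$ be interior to $\Theta$ and put $\hat B=b_{\theta_0}(\hat A)$. Call statistics $S_n$ \emph{blind at $\theta_0$} if $\E[F(\hat B)\mid S_n]\to\E F(B)$ in $P_{\theta_0+\eps v}$-probability, for every $v\in\R^d$ and every bounded continuous $F$. For $k=1$, $\hat B$ is the scaled difference between expected and observed information. By Lemma~\ref{lem:cond}, $T_k$ is blind at every interior point. Since $\V_k$ is continuous, the next result contains the lower bound of Theorem~\ref{thm:main}.

\begin{proposition}[Blind statistics]\label{prop:lower}
Assume \textup{(R1)--(R3)}. If $S_n$ is blind at an interior point $\theta_0$, then $\liminf_n n^{k/2}\Delta_n(S_n)\ge\V_k(\theta_0)$.
\end{proposition}
\begin{proof}
Assume $I_{\theta_0}=\mathrm{Id}$, and take $m,g_i$ from Lemma~\ref{lem:strict}, with supports in the ball of radius $R_0\ge1$. Fix $R$. The prior is $\theta=\theta_0+\eps v$, with $v$ uniform on the ball of radius $R+R_0$.

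\emph{The retained part of the likelihood.} Put
\[
 t=\sqrt n(\hth-\theta_0),\qquad s=\sum_{j=2}^k\eps^{j-1}\hat A_j\in\mathcal H_2\oplus\dots\oplus\mathcal H_k ,
\]
with $s=0$ if $k=1$. On $E=G\cap\{|t|\le R\}$, for large $n$, the point $\xi=(t,s)$ lies in $\Xi=\{|t|\le R,\ |s|\le\sqrt\eps\}$. By \eqref{eq:taylor}, uniformly on $E$ and on the support of the prior,
\begin{equation}\label{eq:post}
\begin{gathered}
 \varphi(0)\Lambda_{\theta_0+\eps v}=f_\xi(v)\{1+\eps^k\hat B(v-t)+o(\eps^k)\},\\
 f_\xi(v)=\varphi(v-t)\exp\{s(v-t)+\omega_n(t,s,v)\}.
\end{gathered}
\end{equation}
Here $\omega_n$ is the value at $v-t$ of the polynomial
\[
 e_2(\theta_0+\eps t)-e_2(\theta_0)+\sum_{j=3}^{k+2}\eps^{j-2}e_j(\theta_0+\eps t)+\eps^k(\hat A_{k+1}-\hat B).
\]
The last term is linear in $s$, with coefficients $O(\eps)$. Thus $\omega_n$ is a non-random smooth function that tends to zero in $C^2$ on bounded sets.

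\emph{Exact ties.} Put $\Psi(s)=m(1)+m(s)+C_0|s|^2$ and
\[
 F_i(t,s)=\Psi(s)-\int g_i(v)\varphi(v-t)e^{s(v-t)}\,dv .
\]
Since $g_i\in\Pi(m)$, the function $F_i$ and its gradient vanish at the origin. By \eqref{eq:strict} the $t$-block of its Hessian there is positive definite. Fix $C_0$ so large that the whole Hessian at the origin is positive definite, for every $i$.

The actions are the pairs $(i,\xi')$ with $\xi'=(t',s')\in\Xi$, and their gains are
\[
 g_{i,\xi'}(v)=(g_i+q_{i,\xi'}\1_\D)(v-t').
\]
We choose $q_{i,\xi'}\in\mathcal P_k$ so that
\[
 F_{i,\xi'}(\xi):=\Psi(s)-\int g_{i,\xi'}f_\xi\,dv
\]
and its gradient in $\xi$ vanish at $\xi=\xi'$. This is a square linear system for $q_{i,\xi'}$. At $\xi=\xi'$, the function $f_\xi(t'+u)$ and its first $\xi$-derivatives converge to $\varphi(u)$ times the members of a basis of $\mathcal P_k$. So the matrix of the system converges to an invertible Gram matrix. The right side converges to the value and gradient of $F_i$ at the origin, which are zero. Hence $q_{i,\xi'}$ exists, is continuous in $\xi'$, and tends to zero uniformly. In particular $0\le g_{i,\xi'}\le1$ for large $n$.

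It follows that $F_{i,\xi'}(t,s)-F_i(t-t',s)\to0$ in $C^2$ on bounded sets, uniformly in $\xi'$. So $F_{i,\xi'}$ is uniformly strongly convex on a ball of fixed radius about $(t',0)$, and this ball contains its critical point $\xi'$. On the rest of $\Xi$ it is bounded away from zero, by \eqref{eq:strict}. Therefore, with $c$ depending on $R$,
\begin{equation}\label{eq:ties}
 F_{i,\xi}(\xi)=0,\qquad F_{i,\xi'}(\xi)\ge c|t-t'|^2\qquad(\xi,\xi'\in\Xi,\ i\le N).
\end{equation}

\emph{The gain from the sample.} On $E$, the integral of \eqref{eq:post} over the support of the prior lies between $c$ and $1+o(1)$. The posterior expected gain of $(i,\xi')$, multiplied by this integral, equals
\[
 \Psi(s)-F_{i,\xi'}(\xi)+\eps^k\bigl\{\langle g_i,\hat B\rangle+O(|\hat B|\,|t-t'|)+o(1)(1+|\hat B|)\bigr\}.
\]
By \eqref{eq:ties} and completion of the square in $|t-t'|$, this is at most
\[
 \Psi(s)+\eps^k\{\langle g_i,\hat B\rangle+o(1)(1+|\hat B|^2)\},
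\]
with equality, up to an error of the same form, when $\xi'=\xi$.

Take any randomised rule based on $S_n$, and let $\iota$ be the index it selects. Compare it with the rule that copies it off $E$ and plays $(\arg\max_i\langle g_i,\hat B\rangle,\xi)$ on $E$. The expected gain of the second rule is larger by at least
\[
 \eps^k\Bigl\{\E\,\1_E\bigl(\max_i\langle g_i,\hat B\rangle-\langle g_\iota,\hat B\rangle\bigr)-o(1)\Bigr\}.
\]
Blindness, Lemma~\ref{lem:local}(a) and dominated convergence in $v$ give $\E\,\1_G\langle g_\iota,\hat B\rangle\to0$, uniformly over rules. Also $\E\,\1_G\max_i\langle g_i,\hat B\rangle\to\E\max_i\langle g_i,B\rangle$ and $\Pr(E^c)\to\Pr(|v-U|>R)$. The Cauchy--Schwarz inequality and Section~\ref{sec:def} yield
\[
 \liminf_n\eps^{-k}\Delta_n(S_n)\ge\V_k(\theta_0)-\delta-C\Pr(|v-U|>R)^{1/2},
\]
with $C$ independent of $R$. Let $R\to\infty$ and then $\delta\downarrow0$.
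\end{proof}

\subsection{Dual certificates}
A \emph{certificate} is a tuple $z=(\lambda,\rho_2,\dots,\rho_k)$ of non-negative continuous functions with compact support. Here $\lambda=\lambda(a,h)$, where $a$ is a value of $A$ and $h\in\R^d$, and each $\rho_j(a,a')$ is symmetric. Let $A^{[j]}$ be a copy of $A$ that shares $(A_2,\dots,A_{j-1})$ with $A$ and is conditionally independent of it given these coordinates. Put
\begin{equation}\label{eq:residual}
\begin{split}
 \mathcal R_z(a,u)={}&b_\theta(a)(u)-\Bigl[\int\lambda(a,h)\frac{\varphi_\theta(u-h)}{\varphi_\theta(u)}\,dh-\E\int\lambda(A,h)\,dh\Bigr]\\
 &-\sum_{j=2}^k\E\bigl[\rho_j(A,A^{[j]})\,(A^{[j]}_j-A_j)(u)\bigm|A=a\bigr],
\end{split}
\end{equation}
and $\mathcal C_\theta(z)=\E\,\mathcal R_z(A,U)_+$. This cost is convex in $z$, and it is continuous in $\theta\in\Theta$ by dominated convergence.

\begin{lemma}[Duality]\label{lem:dual}
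For every $\theta\in\Theta$, $\inf_z\mathcal C_\theta(z)\le\V_k(\theta)$.
\end{lemma}
\begin{proof}
We have $\mathcal C_\theta(z)=\max_g\E[g_A(U)\mathcal R_z(A,U)]$, the maximum over measurable $(a,u)\mapsto g_a(u)\in[0,1]$. These functions form a weak-$*$ compact convex subset of $L^\infty$ of the law of $(A,U)$. The expectation is affine in each of $g$ and $z$, and weak-$*$ continuous in $g$. Fan's minimax theorem \cite{Fan} therefore interchanges $\inf_z$ and $\max_g$.

With $m_0=\E g_A(U)$, the symmetry of $\rho_j$ turns the expectation into
\[
 \E\langle g_A,B\rangle+\E\int\lambda(A,h)\bigl\{m_0-\E[g_A(U+h)\mid A]\bigr\}dh
 +\frac12\sum_{j=2}^k\E\bigl[\rho_j(A,A^{[j]})\langle g_A-g_{A^{[j]}},A_j-A_j^{[j]}\rangle\bigr].
\]
Its infimum over $z$ is $-\infty$ unless, almost surely,
\[
 \text{(i)}\ \ \E[g_A(U+h)\mid A]\le m_0\ \text{ for all }h,\qquad
 \text{(ii)}\ \ \langle g_A-g_{A^{[j]}},A_j-A_j^{[j]}\rangle\ge0\ \text{ for }2\le j\le k .
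\]
In (i) we used continuity in $h$. When both conditions hold, the infimum is $\E\langle g_A,B\rangle$.

At $h=0$ the two sides of (i) have the same mean, so they are equal. Hence $g_A$ is almost surely peaked, with $\langle g_A,1\rangle=m_0$ and zero first moments.

For $2\le j\le k$ let $m_j(A)\in\mathcal H_j^*$ be the restriction of $\langle g_A,\cdot\rangle$ to $\mathcal H_j$. Condition on $A_2,\dots,A_{j-1}$. By (ii), the support of the law of $(A_j,m_j(A))$ is a monotone subset of $\mathcal H_j\times\mathcal H_j^*$. A monotone relation in finite dimensions is single-valued outside a Lebesgue null set \cite{Zarantonello}. Since $A_j$ has a conditional density, $m_j(A)$ is almost surely determined by $A_2,\dots,A_j$.

Thus, given $A_2,\dots,A_k$, the function $g_A$ lies almost surely in a single set $\Pi(m)$. As $B$ is independent of these coordinates, $\E[\langle g_A,B\rangle\mid A_2,\dots,A_k]\le\V_k(\theta)$.
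\end{proof}

\subsection{Proof of the upper bound}
\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}}, completed]
Fix $\delta>0$. By Lemma~\ref{lem:dual} and continuity, finitely many relatively open sets cover $\Theta$, each with a certificate of cost below $\max\V_k+\delta$ on it. Combine these certificates by a continuous partition of unity, extended continuously to $\Theta'$. This gives certificates $z_t=(\lambda_t,\rho_{2,t},\dots,\rho_{k,t})$, $t\in\Theta'$, that are continuous in $t$ and have a common compact support. By convexity, $\mathcal C_\theta(z_\theta)\le\max\V_k+\delta$ on $\Theta$. Let $\lambda_t(a,h)=0$ for $|h|>R_1$.

\emph{The kernel.} Given $T_k$, first draw a sample $x'$ from $\nu_k$. Then make at most one jump from $x'$ to a sample $x$, with probabilities
\[
 \eps^k\kappa(x,x')\,\nu(dx)+\sum_{j=2}^k\eps^{k+1-j}\rho_{j,\hth(x')}\bigl(\hat A(x),\hat A(x')\bigr)\,\nu_{j-1}(dx\mid x'),
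\]
where
\[
 \kappa(x,x')=\frac{\lambda_{\hth(x)}\bigl(\hat A(x),\sqrt n\{\hth(x')-\hth(x)\}\bigr)}{\varphi_{\hth(x)}(0)} .
\]
The first kind of jump moves the estimator. The $j$th kind keeps $T_{j-1}$ and redraws the higher derivatives.

For $t\in\Theta'$, Taylor's formula gives $\Lambda_t\ge c$ on $G\cap\{|\hth-t|\le R_1\eps\}$. Since $\int\Lambda_t\,d\nu\le1$, this set has $\nu$-measure at most $1/c$. So $\int\kappa(x,x')\nu(dx)\le C$, the total jump probability is $O(\eps)$, and we have a Markov kernel $K_n$ for large $n$. It does not depend on $\theta$.

By the symmetry of $\rho_j$, the jump maps a $\nu$-density $f$ to $f+\sum_{j=1}^k\eps^{k+1-j}J_jf$, where
\begin{align*}
 J_1f(x)&=\int\kappa(x,x')f(x')\,\nu(dx')-f(x)\int\kappa(x',x)\,\nu(dx'),\\
 J_jf(x)&=\int\rho_{j,\hth(x)}\bigl(\hat A(x),\hat A(x')\bigr)\{f(x')-f(x)\}\,\nu_{j-1}(dx'\mid x)\qquad(j\ge2).
\end{align*}
These operators are bounded on $L^1(\nu)$, uniformly in $n$.

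\emph{The error.} By compactness it suffices to prove that, whenever $\theta_n\to\theta$ in $\Theta$,
\begin{equation}\label{eq:kernelerror}
 \eps^{-k}\TV\bigl(K_nP^{T_k}_{\theta_n},P_{\theta_n}\bigr)\to\mathcal C_\theta(z_\theta).
\end{equation}
Samples outside $G$ contribute a negligible amount. Write $\Lambda=\Lambda_{\theta_n}$. On $G$ the target has $\nu$-density $\Lambda$, and the first draw produces the density $\nu_k\Lambda$. By \eqref{eq:ratio} with $j=k+1$ and Lemma~\ref{lem:local}(a), $\|\Lambda-\nu_k\Lambda\|_{L^1(\nu)}=O(\eps^k)$. So, up to $O(\eps)$ in $L^1(\nu)$, the target minus the output, divided by $\eps^k$, is
\begin{equation}\label{eq:three}
 \eps^{-k}(\Lambda-\nu_k\Lambda)-J_1\Lambda-\sum_{j=2}^k\eps^{1-j}J_j\Lambda .
\end{equation}
Fix $R$, restrict to $|\hat U|\le R$, and divide by $\Lambda$. We claim that the three terms differ from the three terms of \eqref{eq:residual}, evaluated at $(\hat A,\hat U)$ with $z=z_\theta$, by $o(1)$ in $L^1(P_{\theta_n})$.

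By \eqref{eq:ratio}, the first term is $(\hat A_{k+1}-\nu_k\hat A_{k+1})(\hat U)+o(1)$. Here $\hat A_{k+1}-\nu_k\hat A_{k+1}=b_\theta(\hat A)-\nu_k(b_\theta(\hat A))$, and Lemma~\ref{lem:cond} applies.

For the second term, $\sqrt n\{\hth(x')-\hth(x)\}=\hat U(x)-\hat U(x')$. Also $\varphi_{\hth}(0)\Lambda=\varphi_\theta(\hat U)(1+o(1))$ uniformly for bounded $\hat U$. Write $(a,u)=(\hat A(x),\hat U(x))$. Lemma~\ref{lem:local}(b) and equicontinuity give, uniformly for $|u|\le R$,
\begin{align*}
 \frac1{\Lambda(x)}\int\kappa(x,x')\Lambda(x')\,\nu(dx')&=\frac{\E\,\lambda_\theta(a,u-U)}{\varphi_\theta(u)}+o(1),\\
 \int\kappa(x',x)\,\nu(dx')&=\E\,\frac{\lambda_\theta(A,U-u)}{\varphi_\theta(U)}+o(1)=\E\int\lambda_\theta(A,h)\,dh+o(1).
\end{align*}
Their difference is the bracket in \eqref{eq:residual}.

By \eqref{eq:ratio}, the $j$th summand of the third term is
\[
 \int\rho_{j,\theta}\bigl(a,\hat A(x')\bigr)\,(\hat A_j(x')-a_j)(u)\,\nu_{j-1}(dx'\mid x)+o(1).
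\]
The integrands form a bounded equicontinuous family of functions of $\hat A(x')$, so Lemma~\ref{lem:cond} applies again. This proves the claim.

It remains to control $|\hat U|>R$. The first and third terms of \eqref{eq:three} act within fibers of $\hth$, so their $L^1(\nu)$ norms on $|\hat U|>n^\eta$ are negligible. On $R<|\hat U|\le n^\eta$, \eqref{eq:ratio} and Lemma~\ref{lem:local}(a) bound their norms by $C/R$. The norm of $J_1\Lambda$ on $|\hat U|>R$ is at most $CP_{\theta_n}(|\hat U|>R-R_1)$. Integrate the positive part of \eqref{eq:three}, apply Lemma~\ref{lem:local}(a),(b), and let $R\to\infty$. This gives \eqref{eq:kernelerror}. Finally let $\delta\downarrow0$.
\end{proof}

\section{Consequences of the program}\label{sec:consequences}
\subsection{The maximum likelihood estimator}
Let $k=1$, and define a symmetric Gaussian matrix $M$ by $B(I_\theta^{-1/2}u)=-\frac12u^{\mathsf T}Mu$. By Lemma~\ref{lem:local}(b), $M$ is the limit in law of the relative fluctuation of the observed information,
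\[
 \sqrt n\,\bigl(I_{\hth}^{-1/2}\hat J\,I_{\hth}^{-1/2}-\mathrm{Id}\bigr),\qquad\hat J=-\nabla^2L_n(\hth)/n .
\]
For $d=1$, $M\sim N(0,\gamma(\theta)^2)$, where $\gamma$ is Efron's curvature \cite{Efron,EH}. Write $M=M_+-M_-$ for the spectral decomposition into positive and negative parts. Let $q_M$ be the quantile function of $Z^{\mathsf T}M_+Z$ for fixed $M$, where $Z\sim N(0,\mathrm{Id})$.

\begin{theorem}[Evaluation for $k=1$]\label{thm:mle}
Under \textup{(R1)--(R3)} with $k=1$, $\sqrt n\,\Delta_n(\hth)\to\max_\Theta\V_1$, where
\[
 \V_1(\theta)=\frac14\int_0^1\bigl|\,\E\,q_M(p)-\E\tr M_+\bigr|\,dp .
\]
If $M_+$ has rank at most one almost surely, then $\V_1(\theta)=(2\pi e)^{-1/2}\,\E\tr M_+$. In particular, for $d=1$,
\[
 \V_1(\theta)=\frac{\gamma(\theta)}{2\pi\sqrt e}.
\]
\end{theorem}
\begin{proof}
Take $I_\theta=\mathrm{Id}$. Peaked functions have zero first moments, so $\Pi(m)$ is specified by the number $m=\E g(U)\in[0,1]$. For $g\in\Pi(m)$ the matrix $H_g=\E[g(U)(UU^{\mathsf T}-\mathrm{Id})]$ is the Hessian of $\E g(U+h)$ at its maximum. So it is negative semidefinite, and $\tr(M_-H_g)\le0$. For fixed $M$,
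\begin{align*}
 2\langle g,B\rangle+m\tr M=-\tr(MH_g)&\le-\tr(M_+H_g)\\
 &=m\tr M_+-\E[g(U)\,U^{\mathsf T}M_+U]\le\int_0^m\{\tr M_+-q_M(p)\}\,dp .
\end{align*}
The last step is the Neyman--Pearson lemma.

If $M_+=0$ or $m\in\{0,1\}$, the constant $g=m$ gives equality. Otherwise take the indicator of $\{u:u^{\mathsf T}M_+u\le q_M(m)\}$. This set is convex and symmetric, so by Anderson's inequality \cite{Anderson} no translate of it has larger Gaussian measure. Thus $g$ is peaked. It does not depend on the coordinates in the range of $M_-$, so $\tr(M_-H_g)=0$, and equality holds throughout.

Since $\E\tr M=0$,
\[
 \V_1(\theta)=\frac12\max_{0\le m\le1}\int_0^m\{\E\tr M_+-\E\,q_M(p)\}\,dp .
\]
The integrand is non-increasing and has integral zero over $[0,1]$, so the maximum is half its $L^1$ norm. In the rank-one case $q_M$ is $\tr M_+$ times the $\chi^2_1$ quantile function, and $\E|\chi^2_1-1|=4(2\pi e)^{-1/2}$. For $d=1$, $\E M_+=\gamma(2\pi)^{-1/2}$.
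\end{proof}

\begin{remark}[The scalar case]
The two optimal gains are the constant $\Pr(|Z|\le1)$ and the indicator of $[-1,1]$. So the limiting worst problem offers a choice between a sure payment of about $0.683$ and a unit bet that the one-standard-error interval covers the parameter. The holder of $\hth$ is indifferent. The holder of the sample bets exactly when the observed information exceeds the expected information.

The zero certificate gives the kernel $\nu_1$, which is plug-in conditional sampling. By \eqref{eq:kernelerror} its coefficient at $\theta$ is $\E B(U)_+=\gamma/(2\sqrt{2\pi})$. This is $\sqrt{\pi e/2}=2.06\ldots$ times the optimum.

For comparison, discarding $r=o(n)$ observations in the normal location model costs asymptotically $(2\pi e)^{-1/2}r/n$, by the exact formula in \cite{AGHSV}. On that scale, reduction to $\hth$ costs $\gamma\sqrt{n/(2\pi)}$ observations, whereas its cost in Fisher information is $\gamma^2$ observations.
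\end{remark}

\subsection{Higher orders}
\begin{proposition}[Sharpness of the rates]\label{prop:higher}
Let $\dist$ denote distance in $L^1(\varphi_\theta)$. There is $c(d)>0$ such that
\[
 c(d)\,\E\dist(B,\mathcal P_k)\le\V_k(\theta)\le\tfrac12\,\E\dist(B,\mathcal P_k).
\]
Under \textup{(R1)--(R3)}, therefore, $\Delta_n(T_k)=o(n^{-k/2})$ if and only if, at every $\theta\in\Theta$, $\ell_{k+1}$ is almost surely an affine function of $\ell_1,\dots,\ell_k$. For $d=1$, $\V_k(\theta)=c_k\gamma_k(\theta)$ with a universal constant $c_k>0$, where $I_\theta^{k+1}\gamma_k(\theta)^2$ is the residual variance of $\partial_\theta^{k+1}\ell$ after affine regression on the lower derivatives.
\end{proposition}
\begin{proof}
Take $I_\theta=\mathrm{Id}$. As $B$ is symmetric, the value of $m$ in \eqref{eq:program} is $\frac12\E\sup_{g,g'\in\Pi(m)}\langle g-g',B\rangle$. The difference $g-g'$ is bounded by one and orthogonal to $\mathcal P_k$. This gives the upper bound.

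For each $b\in\mathcal H_{k+1}$ the Hahn--Banach theorem gives $\sigma_b$ orthogonal to $\mathcal P_k$, with $|\sigma_b|\le1$ and $\langle\sigma_b,b\rangle=\dist(b,\mathcal P_k)$. Taylor's formula gives $|\E\sigma_b(U+h)|\le\min(|h|^2,1)$. Hence, for small $c(d)$, all the functions $\frac14+\frac12\1_\D+c(d)\sigma_b$ are peaked and lie in one $\Pi(m)$. Since $\E B=0$, the lower bound follows.

The criterion now follows from Theorem~\ref{thm:main}. For $d=1$ the standardised score is $B(u)=\gamma_kZu^{k+1}/(k+1)!$ with $Z\sim N(0,1)$, and \eqref{eq:program} is homogeneous in $B$.
\end{proof}

\begin{example}[Cauchy samples]
In the location model put $x-\theta=\tan(\phi/2)$, so that $\phi$ is uniform. Then
\[
 \partial_\theta\ell=\sin\phi,\qquad\partial_\theta^2\ell=-\tfrac12-\cos\phi-\tfrac12\cos2\phi,\qquad
 \partial_\theta^3\ell=-\tfrac32\sin\phi-\tfrac32\sin2\phi-\tfrac12\sin3\phi .
\]
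The $j$th derivative has trigonometric degree exactly $j$, so (R3) holds for all $k$. We find $I=\frac12$, $\gamma_1^2=\frac52$ and $\gamma_2^2=10$. Thus $\sqrt n\,\Delta_n(\hth)\to\sqrt{5/2}/(2\pi\sqrt e)=0.1526\ldots$ and $n\Delta_n(T_2)\to\sqrt{10}\,c_2$.

With location and scale both unknown, M\"obius maps of the data and parameter give densities proportional to $(1-|w|^2)/|e^{i\phi}-w|^2$, with any chosen parameter point at $w=0$. There $I=2\,\mathrm{Id}$ and $\ell_2(w)=-|w|^2+\operatorname{Re}(w^2e^{-2i\phi})$. So $M$ has eigenvalues $\pm|\zeta|$, where $\zeta$ is standard complex Gaussian and $\E|\zeta|=\sqrt\pi/2$. Hence $\Delta_n(\hth)\sim(8en)^{-1/2}$.
\end{example}

\subsection{Other efficient estimators}
Let $w(\theta,x)\in\R^p$ be $C^\infty$ in $\theta$, and jointly $C^\infty$ on $\Omega\times O$, with $\E_\theta w(\theta,X_1)=0$. Assume that $w$ and its $\theta$-derivatives satisfy the integrability bound in (R1). Let $f:\Omega\times\R^p\to\R^d$ be $C^\infty$, with $f(\theta,0)=0$ and $\partial_yf(\theta,0)=0$. Put
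\begin{equation}\label{eq:efficient}
 S_n=\hth+f\Bigl(\hth,\frac1n\sum_iw(\hth,X_i)\Bigr).
\end{equation}
In a curved exponential family, take for $w$ the centred sufficient statistic. Near the model, every smooth, Fisher-consistent, efficient function of the sample mean then has this form. These are the estimators compared by their loss of Fisher information in \cite{Rao,Efron}.

\begin{proposition}[A common coefficient]\label{prop:efficient}
Under \textup{(R1)--(R3)} with $k=1$, every estimator \eqref{eq:efficient} satisfies $\sqrt n\,\Delta_n(S_n)\to\max_\Theta\V_1$.
\end{proposition}
\begin{proof}
The proofs of Lemmas~\ref{lem:local} and~\ref{lem:cond} apply to $\hat W=\eps\sum_iw(\hth,X_i)$ as they do to $\hat A_2$. Append $\hat W$ to $\hat A$ and its Gaussian limit to $A$, and add $|\hat W|\le n^\eta$ to the definition of $G$. On $G$,
\[
 \zeta_n:=n(S_n-\hth)=\tfrac12\partial_y^2f(\hth,0)[\hat W,\hat W]+o(1).
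\]
In the proof of Lemma~\ref{lem:cond}, $\eps\zeta_n$ and its $\tau$-derivative tend to zero uniformly, in probability. So that lemma holds with $S_n$ in place of $T_1$. Thus $S_n$ is blind, and Proposition~\ref{prop:lower} gives the lower bound.

For the upper bound put $u=\sqrt n(\theta-S_n)$, so that $\hat U=u+\eps\zeta_n$. Then \eqref{eq:taylor} becomes
\[
 \log\Lambda_\theta=e_2(S_n)(u)+\eps e_3(S_n)(u)+\eps\{\hat A_2(u)-u^{\mathsf T}I_{S_n}\zeta_n\}+o(\eps),
\]
uniformly on $G\cap\{|u|\le n^\eta\}$. So \eqref{eq:ratio} holds on the fibers of $S_n$, with the expression in braces in place of $\hat A_2(\hat U)$. Build the kernel with $S_n$ in place of $\hth$. The proof of \eqref{eq:kernelerror} is unchanged, except that $b_\theta(A)(u)$ acquires an additional linear form in $u$. For $k=1$ the proof of Lemma~\ref{lem:dual} uses only (i). This condition makes $g_A$ peaked, and hence orthogonal to the additional term. The infimum of the cost is therefore still at most $\V_1(\theta)$.
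\end{proof}

\subsection{Pairs of hypotheses}
\begin{proposition}[Pairs have smaller order]\label{prop:pairs}
Under \textup{(R1)--(R3)}, the supremum over $\theta,\theta'\in\Theta$ of the deficiency of $T_k$ for the pair $\{\theta,\theta'\}$ is $o(n^{-k/2})$.
\end{proposition}
\begin{proof}
Take any sequences $\theta_n,\theta_n'$ and priors $(\alpha_n,1-\alpha_n)$. Pass to a subsequence along which $\theta_n\to\theta$, $\alpha_n\to\alpha$, and $h_n=\sqrt n(\theta_n'-\theta_n)$ tends to a limit $h$ or to infinity. Put $f=\alpha_n\Lambda_{\theta_n}-(1-\alpha_n)\Lambda_{\theta_n'}$. Let $E\subseteq G$ be the event on which $\1_{\{f>0\}}$ and $\1_{\{\nu_kf>0\}}$ differ. Up to a negligible term, the increase in Bayes error is
\[
 \int\{f_+-(\nu_kf)_+\}\,d\nu=\int_E|f|\,d\nu\le\int_E|f-\nu_kf|\,d\nu .
\]
By \eqref{eq:ratio}, $\eps^{-k}(\Lambda_\theta-\nu_k\Lambda_\theta)$ equals $\Lambda_\theta\cdot(\hat A_{k+1}-\nu_k\hat A_{k+1})(\hat U)$ up to $o(1)$ in $L^1(\nu)$. The second factor is bounded in $L^2(P_\theta)$ on $G$. By the Cauchy--Schwarz inequality, the increase is $o(\eps^k)$ whenever the probability of $E$ under the prior mixture tends to zero.

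If $\alpha\in\{0,1\}$ or $|h_n|\to\infty$, both tests have vanishing Bayes error, and on $E$ one of them errs. Otherwise both log-likelihood ratios equal $-h^{\mathsf T}I_\theta\hat U-\frac12h^{\mathsf T}I_\theta h+o_P(1)$, where $\hat U=\sqrt n(\theta_n-\hth)$. So the probability of $E$ tends to zero unless $h=0$ and $\alpha=\frac12$. In that remaining case the leading terms for $\theta_n$ and $\theta_n'$ cancel, and $\|f-\nu_kf\|_{L^1(\nu)}=o(\eps^k)$. The binary criterion of Section~\ref{sec:def} completes the proof.
\end{proof}

\section{Prior work and what is new}\label{sec:lit}
\begin{itemize}
\item \textbf{Asymptotic sufficiency.} The asymptotic sufficiency of $\hth$ goes back to Wald and was developed by Le Cam and Pfanzagl; Matsuda \cite{Matsuda} gives the history. Higher-order versions are due to Ghosh and Subramanyam, Suzuki \cite{Suzuki} and Michel \cite{Michel}. Matsuda shows, under regularity conditions, that $T_k$ is sufficient for a family within $O(n^{-k/2})$ of the given one. In 1981 Skovgaard bounded the deficiency itself for $k=1,2$; see the account in \cite[\S9]{Shvets}, and also \cite{Skovgaard}. We rely on the accounts in \cite{Matsuda,Shvets} for the older papers, and claim no priority for the exponents. To our knowledge the exact coefficients, and the matching lower bounds against arbitrary kernels, are new.
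\item \textbf{Exact coefficients.} The closest model for our theorem is the tangent program of Shvets \cite[Thm.~4.1 and Prop.~4.2]{Shvets}. The idea of optimising a discarded score over sets of tied actions comes from there, as does the observation that kernels can gain by leaving the fiber. That theorem has finitely many hypotheses and fibers, and a reduced experiment independent of $n$. Here the hypotheses and fibers form continua, and the retained derivatives act on $k$ different scales. This leads to peaked gains, the exact ties \eqref{eq:ties} and the monotonicity argument in Lemma~\ref{lem:dual}. Mammen \cite{Mammen86,Mammen87} studied sharp deficiency asymptotics for two other comparisons, additional observations and local Gaussian approximation.
\item \textbf{Information loss and conditioning.} Curvature and second-order efficiency are treated in \cite{Fisher,Rao,Efron}, and the fluctuation of the observed information in \cite{EH}. Betting for or against a confidence interval on a recognisable subset is Buehler's idea \cite{Buehler}. Theorem~\ref{thm:mle} shows that such a bet is asymptotically a worst decision problem for a scalar $\hth$. Plug-in conditional sampling underlies the approximate co-sufficient sampling of Barber and Janson \cite{BJ}.
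\item \textbf{Tools.} The reference measure $\nu$ reflects the factorisation behind Barndorff-Nielsen's formula \cite{BN}. The perturbation in Lemma~\ref{lem:cond} is a form of the method of \cite{DLS} for upgrading weak convergence to convergence in variation.
\end{itemize}

\begin{center}\small
\begin{tabular}{p{0.16\textwidth}p{0.76\textwidth}}
\toprule
Status & Content\\
\midrule
Classical & Upper bounds $O(n^{-k/2})$; the binary criterion; the minimax theorem; Anderson's inequality; almost everywhere single-valuedness of monotone relations.\\
Proved here & Under (R1)--(R3): the limit for every $k$ and $d$ (Theorem~\ref{thm:main}); its evaluation for $k=1$ (Theorem~\ref{thm:mle}); Propositions~\ref{prop:lower}, \ref{prop:higher}, \ref{prop:efficient} and~\ref{prop:pairs}.\\
Not treated & Closed forms for $c_k$ with $k\ge2$; purely discrete data; affinely dependent retained derivatives; growing dimension.\\
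\bottomrule
\end{tabular}
\end{center}

\end{document}
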